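\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,framed}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cA}{\mathcal A}
\newcommand{\err}{\operatorname{err}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\nlin}{n_{\mathrm{lin}}}
\newcommand{\nany}{n_{\mathrm{any}}}

\title{The Sample Complexity of Feature Selection for Linear SVM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that data have radius $B$ and margin $\gamma$ on an unknown set of $k$ out of $d$ features. We determine, up to constant factors, how many examples are needed to reach test error $\epsilon$ in high dimension. For bounded features and learners that output a hyperplane, the answer is
\[
\min\Big\{k,\ \sqrt k\,\frac B\gamma,\ \frac{B^2}{\gamma^2\epsilon}\Big\}\cdot\frac{\log d}{\epsilon}.
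\]
Thus no linear method satisfies the radius-margin bound of the best feature subset, even up to logarithmic factors, and on separable data the best rate can fall from $1/n$ to $1/\sqrt n$. For $B^2/\gamma^2\le k$ the optimal bound is attained in polynomial time, and its leading factor is at most the square root of the one for $\ell_1$-margin methods. We also give the tight bound for unbounded, arbitrarily scaled features, and the tight number of features to select. A learner that may clip its features recovers the radius-margin rate, up to a necessary factor $\log d$.
\end{abstract}

\section{Introduction}

Feature selection for the linear Support Vector Machine (SVM) is commonly justified by the radius-margin bound. One looks for a few features on which the data have small radius and large margin, and expects the test error that the bound promises. Paul, Magdon-Ismail and Drineas \cite{PMD} gave selection algorithms that provably preserve both quantities on the training set. The bound, however, is proved for a feature space that is fixed before the data are seen. Moreover, a preservation theorem cannot explain why selected features often beat the full set, as they do in the experiments of \cite{PMD}. We therefore ask the statistical question directly. If an unknown set of $k$ features has a good radius and margin, how many examples are needed to reach test error $\epsilon$?

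\medskip\noindent{\bf SVM basics.}
Suppose that the data lie in a ball of radius $B$ and are separated by a hyperplane with margin $\gamma$. We call $K=B^2/\gamma^2$ the \emph{ratio} of the data. The SVM trained on $n$ examples has expected test error $O(K/n)$ in any dimension \cite{Vapnik}; see \cite{HK} for a sharp high-probability form. A learner that is told which features to use therefore needs $O(K/\epsilon)$ examples. One might expect that having to find them among $d$ features costs only a factor $\log d$.

\medskip\noindent{\bf Our Contributions.}
We show that this is false for every learner that outputs a hyperplane, and we find the true cost (Theorem~\ref{thm:main}). Let $K$ be the ratio on the unknown $k$ features, let every feature be bounded by $B$, and let $d$ be at least a fixed polynomial in $k$ and $1/\epsilon$. Then
\[
\Theta\Big(\min\Big\{k,\ \sqrt{kK},\ \frac K\epsilon\Big\}\cdot\frac{\log d}{\epsilon}\Big)
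\]
examples are necessary and sufficient. The lower bound allows unlimited computation, an offset, and any number of nonzero weights. For $K\le k$ the comparison with the standard bounds is as follows.

\begin{center}
\begin{tabular}{|l|c|c|}
\hline
Method & Examples, in units of $(\log d)/\epsilon$ & Polynomial time\\ \hline
Winnow ($\ell_1$ margin) & $O(kK)$ & yes\\
Search over all $k$-subsets & $O(k)$ & no\\
Optimal linear learner & $\Theta(\min\{\sqrt{kK},K/\epsilon\})$ & yes\\
Optimal unrestricted learner & $\Theta(K)$ & yes\\ \hline
\end{tabular}
\end{center}

For example, take $K=9$, $k\approx\epsilon^{-2}$ and $d$ polynomial in $k$. An SVM that is told the features needs $O(1/\epsilon)$ examples, while every linear learner that is not told needs $\Omega(\epsilon^{-2}\log d)$. This includes the learner that minimizes the training ratio exactly over all $k$-subsets and then runs the SVM, although the ratio it finds is at most $9$. So a small ratio after selection does not by itself imply the usual generalization bound. The obstacle is linearity: a classifier that clips features before summing them needs only $O(\epsilon^{-1}\log d)$ examples.

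We also treat the case where the relevant features need an unknown rescaling and the others are arbitrary. The tight bound then has an explicit extra factor of at most $O(\sqrt{\log(1/\epsilon)})$. In that setting the sample complexity is $(\log d)/\epsilon$ times the number of features that a linear classifier needs to reach error $\epsilon$, and we determine this number too (Theorem~\ref{thm:features}). A deterministic greedy algorithm is optimal in both features and examples when $K\le k$ and $1/\epsilon$ is polynomial in $k/K$ (Theorem~\ref{thm:greedy}). With clipping it needs only $O(K\log(1/\epsilon))$ original features. This matches the bound for random projections \cite{AV}, whereas a linear classifier may need $\Omega(K/\epsilon)$ original features.

\medskip\noindent{\bf Related Work.}
Weston et al.\ \cite{Weston} and Chapelle et al.\ \cite{Chapelle} proposed selecting and rescaling features by minimizing the ratio. Recursive feature elimination \cite{Guyon}, LPSVM \cite{Fung} and the algorithms of \cite{PMD} all end in a hyperplane, so our lower bound applies to them. The theorems of \cite{PMD} concern the geometry of the training set and are not contradicted by it.

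Winnow and its relatives \cite{Littlestone,GLS} pay the square of the $\ell_1$ norm of the separator, which here can be $kK$. Bounds for learning a kernel depend either linearly on the number of base kernels \cite{SB} or, with one kernel per feature, on the same $\ell_1$ norm \cite{CMR}. The result closest in form to ours is due to Sabato et al.\ \cite{Sabato}. They obtain nearly tight rates that are linear in the $\ell_1$ norm for a different problem, with nonnegative features and weights and a small threshold.

For halfspaces without a margin assumption, nothing is lost by outputting a halfspace \cite{BHMZ}. Margin assumptions define partial concept classes, for which empirical risk minimization can fail \cite{AHHM}. Nonlinear predictors are also known to be necessary in distribution-free linear regression \cite{MVZ}. We know of no earlier polynomial gap between linear and unrestricted learners for the present problem.

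The lower bounds for linear learners are our main technical contribution. The use of rare examples in lower bounds goes back to \cite{EHKV}, and our bound for unrestricted learners is of that standard kind. The upper bounds adapt known tools: Maurey's sampling argument and its greedy forms \cite{Pisier,SSZ}, the exponential potential of boosting \cite{SS}, truncation in the manner of Catoni \cite{Catoni}, and the Prod update \cite{CMS}. In particular, the upper bound for unrestricted learners follows, with further logarithmic factors, from the scale-invariant regret bound of Kempka, Kot{\l}owski and Warmuth \cite{KKW}.

\section{Background}

\noindent{\bf Notation:}
An example is a pair $(x,y)\in\R^d\times\{-1,+1\}$. The training examples $(x_i,y_i)$ are drawn independently from a distribution $P$, and $x_{ij}$ is feature $j$ of $x_i$. The test error of a classifier $f$ is $\err_P(f)$ and its training error is $\widehat\err(f)$. A real function classifies by its sign, with $\operatorname{sign}(0)=-1$. In upper bounds we count every example with $yf(x)\le0$ as an error. A \emph{linear classifier} is $\operatorname{sign}(v^Tx+v_0)$. We write $\|\cdot\|$ for the Euclidean norm, $s_+=\max\{s,0\}$ and $\clip(s)=\max\{-1,\min\{1,s\}\}$. Implied constants are absolute, and running times count operations on real numbers.

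\medskip\noindent{\bf Feature Selection Formalism:}
Let $\cP=\cP(d,k,K)$ be the set of distributions for which there are a diagonal matrix $D$ with at most $k$ nonzero entries and a vector $w$ such that, almost surely,
\begin{equation}\label{eq:model}
\|Dx\|\le1,\qquad y\,w^TDx\ge1,\qquad \|w\|^2\le K.
\end{equation}
The matrix $D$ selects and rescales features, and the resulting data have ratio at most $K$. Nothing is assumed about the other features. The \emph{bounded} class $\cP_0\subseteq\cP$ requires in addition that $D$ has entries in $\{0,1\}$ and that $\|x\|_\infty\le1$ almost surely.

For either class $\mathcal Q$, let $\nany(\mathcal Q)$ be the least $n$ for which some learner, possibly randomized, has expected test error at most $\epsilon$ on every $P\in\mathcal Q$. Define $\nlin(\mathcal Q)$ in the same way for learners that always output a linear classifier. The learner knows $k$, $K$ and $\epsilon$.

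Allowing an offset in \eqref{eq:model}, and a ball with any center, changes only constants. Indeed, suppose both labels occur, draw one extra example $x_0$, and replace $x$ by $(x-x_0,2)/\sqrt8$. The score $w_0$ of $x_0$ satisfies $|w_0|\le2\|w\|$, because a score of the opposite sign lies within $2\|w\|$ of it. So \eqref{eq:model} holds with $\operatorname{diag}(D,1)$, the vector $\sqrt8\,(w,w_0/2)$ and the parameters $(d+1,k+1,16K)$.

Throughout, we put
\[
b=\sqrt{kK},\qquad L=\ln\frac1\epsilon,\qquad \ell=\ln\Big(e+\frac{k}{KL}\Big),
\]
\[
r_0=\min\Big\{k,\ b,\ \frac K\epsilon\Big\},\qquad
r_1=\min\Big\{k,\ b\sqrt{1+L/\ell},\ \frac K\epsilon\Big\}.
\]
For $\epsilon\le1/e$, dividing $\epsilon$ by a constant changes $r_0$ and $r_1$ by at most a constant factor. In upper bounds it is therefore enough to reach error $O(\epsilon)$.

\section{Our main tools}

This section gives the distributions used for the lower bounds, followed by the algorithms and estimates used for the upper bounds.

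\medskip\noindent{\bf Planted Distributions.}
Fix positive integers $J,m$ with $Jm\le k$, and let $N=\lfloor d/k\rfloor$. Arrange $JmN$ features in $J$ \emph{blocks}, each made of $m$ \emph{groups} of $N$ features. The remaining features are always zero. Fix also $\theta\in(0,1/2]$, $\rho\ge1$, and the laws of two random vectors $g,h\in\R^m$ such that $\Pr(h_u\ne0)\le1/\rho$ for every $u$.

To draw an example from the \emph{reference distribution} $Q$, choose independently a uniform label $y$, a uniform block, the vectors $g$ and $h$, fair bits $\xi_{u,c}\in\{0,1\}$ for $u\le m$ and $c\le N$, and a type. The type is \emph{rare} with probability $\theta$ and \emph{common} otherwise. Put $x=yz$, where $z$ vanishes outside the chosen block and, for feature $c$ of group $u$ in that block,
\[
z_{u,c}=\begin{cases}1+g_u\xi_{u,c}&\text{in a common example,}\\
1+h_u\xi_{u,c}&\text{in a rare example.}\end{cases}
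\]
Now let $S$ contain one feature from each of the $Jm$ groups. The \emph{planted distribution} $P_S$ is the same as $Q$, except that in rare examples the bits of the features in $S$ are set to zero.

The first lemma says that after too few examples, a test point from $P_S$ looks to the learner like a point from $Q$.

\begin{lemma}\label{lem:hide}
Let $S$ be uniformly random, and let $\hat f$ be the output of any learner on $n\le J\rho\ln N/(2\theta)$ examples from $P_S$. Then
\[
\E\err_{P_S}(\hat f)\ \ge\ \E\err_Q(\hat f)-\theta\sqrt m\,N^{-1/4}.
\]
\end{lemma}

\begin{proof}
For each training example, reveal its label, block and type. For a common example reveal also $g$ and all bits. For a rare example reveal $h$ and the bits of the groups with $h_u\ne0$; we say that these groups are \emph{tested}. This information $T$ determines the training set.

For a given group, let $U$ be the set of its features whose bit was zero in every test. The likelihood of $S$ is zero unless $S$ picks a member of $U$ in every group, and it is the same for all $S$ that do. Hence, given $T$, the members of $S$ are independent and uniform in their sets $U$.

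The number $R$ of tests of a group is binomial, with $n$ trials and success probability at most $\theta/(J\rho)$. Given $R$, the number $|U|-1$ is binomial with parameters $N-1$ and $2^{-R}$. Since $\E[1/(1+\operatorname{Bin}(N-1,q))]=(1-(1-q)^N)/(Nq)$,
\begin{equation}\label{eq:survive}
\E\frac1{|U|}\le\frac{\E\,2^R}{N}\le\frac{e^{n\theta/(J\rho)}}N\le N^{-1/2}.
\end{equation}

Condition on $T$ and on the learner's coins, which fixes $\hat f$, and draw a fresh example from $P_S$. If it is common, it has the same law as under $Q$. If it is rare and lies in a given block, then only the law of its bits differs. The bit vectors of the $m$ groups are independent. Relative to the uniform law, that of group $u$ has density
\[
\frac2{|U_u|}\sum_{c\in U_u}(1-\xi_{u,c}).
\]
This density has mean $1$ and variance $1/|U_u|$, so its Kullback--Leibler divergence is at most $1/|U_u|$. By Pinsker's inequality, the total variation distance between the two laws of the bits is at most $(\sum_u1/|U_u|)^{1/2}$. By Jensen's inequality and \eqref{eq:survive}, this has expectation at most $\sqrt m\,N^{-1/4}$. Average over the blocks and multiply by the probability $\theta$ of a rare example.
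\end{proof}

\noindent{\bf Sampling One Feature.}
A single suitably scaled feature is an unbiased estimate of the SVM score. Its second moment depends only on $K$, while its range depends also on $k$.

\begin{lemma}\label{lem:atom}
Let $P\in\cP$. There are numbers $a_j$ and a random index $j$ such that, for almost every fixed $(x,y)$, the variable $Z=ya_jx_j$ satisfies
\[
\E_jZ=y\,w^TDx\ge1,\qquad \E_jZ^2\le2K,\qquad |Z|\le b.
\]
If $P\in\cP_0$, then also $|a_j|\le b$.
\end{lemma}

\begin{proof}
On a set of $k$ indices containing the support of $D$, choose probabilities $p_j\ge\frac12(w_j^2/K+1/k)$ that sum to one. Put $a_j=w_jD_{jj}/p_j$. We have $w_j^2/p_j\le2K$ and, by the AM--GM inequality, $|w_j|/p_j\le b$. The claims follow from $\sum_j(D_{jj}x_j)^2\le1$.
\end{proof}

\noindent{\bf Two Algorithms.}
Given training points, let $M_j=\max_i|x_{ij}|$. For $\eta>0$ define the dictionary
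\[
\cA(\eta)=\{(j,\ l\eta/M_j):\ 1\le j\le d,\ l\in\mathbb Z,\ |l|\le b/\eta\},
\]
where a feature with $M_j=0$ contributes only $(j,0)$. It has at most $d(2b/\eta+1)$ elements. Rounding towards zero shows that
\begin{equation}\label{eq:round}
\text{if }|a|M_j\le b,\text{ then }|a-\hat a|M_j\le\eta\text{ for some }(j,\hat a)\in\cA(\eta).
\end{equation}

\begin{framed}
\noindent{\bf Algorithm 1: Greedy selection.}\\
{\bf Input:} $n$ examples, a number of steps $r$, and one of three rules:
\[
\begin{array}{lll}
\text{quadratic:}&\psi(s)=s,&\phi_\tau(s)=(\tau/2-s)_+^2;\\
\text{exponential:}&\psi(s)=s,&\phi_\tau(s)=e^{-s};\\
\text{clipped:}&\psi(s)=\clip(s),&\phi_\tau(s)=e^{-s}.
\end{array}
\]
1. Set $f_0=0$ and $\eta=1/(16(K+b))$.\\
2. For $\tau=1,\dots,r$, set $f_\tau(x)=f_{\tau-1}(x)+\psi(ax_j)$, where $(j,a)\in\cA(\eta)$ minimizes $\Phi_\tau=\frac1n\sum_i\phi_\tau(y_if_\tau(x_i))$.\\
3. Return $f_r$.
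\end{framed}

\begin{framed}
\noindent{\bf Algorithm 2: Multiplicative weighting.}\\
{\bf Input:} $n$ examples and a dictionary $\cA$.\\
1. Set $W_{j,a}=1$ for all $(j,a)\in\cA$.\\
2. For $i=1,\dots,n$, let $f_i(x)=\sum_{(j,a)}W_{j,a}\clip(ax_j)$. If $y_if_i(x_i)\le0$, multiply each $W_{j,a}$ by $1+\frac12\clip(y_iax_{ij})$.\\
3. Return $f_i$ for a uniformly random $i$.
\end{framed}

\noindent{\bf Two Standard Estimates.}
The first passes from training error to test error.

\begin{lemma}\label{lem:vc}
Let $\psi$ be the identity or $\clip$, and let $\mathcal F_r$ consist of all functions $\sum_{\tau=1}^r\psi(a_\tau x_{j_\tau})$ with real coefficients. For every $P$ and $d\ge2$,
\[
\E\sup_{f\in\mathcal F_r}\big(\err_P(f)-2\,\widehat\err(f)\big)=O\Big(\frac{r\log(dn)}n\Big).
\]
\end{lemma}

\begin{proof}
For a class of events $A$ with growth function $\Pi$, the relative deviation inequality \cite{AST} states that
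\[
\Pr\big(\exists A:\ P(A)-P_n(A)>\sqrt{sP(A)}\big)\le4\Pi(2n)e^{-ns/4},
\]
where $P_n$ is the empirical measure. Outside this event, $P(A)-2P_n(A)\le s$ for all $A$. Integrating over $s$ bounds the expected supremum by $4(1+\ln(4\Pi(2n)))/n$.

Now fix $2n$ examples and the indices $j_1,\dots,j_r$. The coefficient space $\R^r$ splits into at most $(4n+1)^r$ boxes, on each of which all $2n$ scores are affine. Each box gives at most $(2n+1)^r$ error patterns. Hence $\Pi(2n)\le d^r(4n+1)^{2r}$.
\end{proof}

The second is a weak form of an inequality of Kearns and Saul \cite{KS}.

\begin{lemma}\label{lem:ks}
If $\zeta$ is Bernoulli with mean $p>0$, then $\E e^{\lambda(\zeta-p)}\le\exp(\lambda^2/\ln(e/p))$ for all real $\lambda$.
\end{lemma}

\begin{proof}
Let $s=\ln(e/p)$. For $s\le8$ use Hoeffding's lemma. For $\lambda\ge s$ use $e^\lambda\le e^{\lambda^2/s}$. In the remaining case, since $(e^\lambda-1-\lambda)/\lambda^2$ is increasing, the logarithm of the expectation is at most $p(e^\lambda-1-\lambda)\le p\lambda^2e^s/s^2=e\lambda^2/s^2\le\lambda^2/s$.
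\end{proof}

\section{Theoretical Analysis}

Our main result is the following. We prove its lower bounds first, then the upper bounds, and combine them in Section~\ref{sec:combine}.

\begin{theorem}\label{thm:main}
There are absolute constants $C_0,\epsilon_0>0$ such that, for all $k\ge1$, $K\ge9$, $0<\epsilon\le\epsilon_0$ and $d\ge\max\{C_0k^3,1/\epsilon\}$,
\[
\nlin(\cP_0)=\Theta\Big(\frac{r_0\log d}\epsilon\Big),\qquad
\nlin(\cP)=\Theta\Big(\frac{r_1\log d}\epsilon\Big),
\]
while both $\nany(\cP_0)$ and $\nany(\cP)$ are $\Theta(\min\{k,K\}(\log d)/\epsilon)$. When $K\le k$, the bounds for $\nlin(\cP_0)$ and for $\nany$ are attained in polynomial time.
\end{theorem}

\subsection{The radius-margin rate is lost by every linear learner}

A linear classifier must either concentrate its weight on a few groups or spread it over many. We choose $g$ so that common examples defeat the first choice, and $h$ so that rare examples defeat the second. Then no hyperplane is accurate on $Q$. Spreading the weight over $S$ works for $P_S$, but Lemma~\ref{lem:hide} shows that the learner cannot exploit this.

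For $Y\in\R^m$, call an entry \emph{heavy} if $|Y_u|>1/\rho$ and \emph{light} otherwise. Let $\mu(Y)$ be the sum of the absolute values of the heavy entries.

\begin{lemma}\label{lem:heavy}
In each of the following cases there is a symmetric random vector $g\in\R^m$, with $\|g\|\le\sqrt m/2$, such that $\Pr(g^TY\le-1)\ge q$ for every $Y$ with $\mu(Y)\ge1/4$:
\begin{enumerate}
\item[(i)] $m\ge64$, $\rho=\sqrt m/8$ and $q=1/(512\sqrt m)$;
\item[(ii)] $m\ge64t$ for an integer $t\ge1$, $\rho=\sqrt{mt}/2$ and $q=(t/(2em))^t$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $g_u=\sigma_u\rho/\pi(u)$, where $\pi$ is a uniform permutation of $\{1,\dots,m\}$ and the $\sigma_u$ are independent uniform signs. Then $\|g\|^2\le2\rho^2\le m/4$. Put $T_u=\min\{m,\lfloor\rho|Y_u|\rfloor\}$. A heavy entry has $\lfloor\rho|Y_u|\rfloor\ge\rho|Y_u|/2$, so $\sum_uT_u\ge\rho/8$.

Expose the values $\pi(u)$ in order of decreasing $T_u$. If $\pi(u')>T_{u'}$ for all earlier $u'$, then the values $1,\dots,T_u$ are still unused. In that case $\pi(u)\le T_u$ has conditional probability at least $T_u/m$. Therefore
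\[
\Pr(\exists u:\ \pi(u)\le T_u)\ge1-e^{-\rho/(8m)}\ge\frac\rho{16m}.
\]
Given such $\pi$ and $u$, we have $|g_uY_u|\ge1$. This term is negative with probability $1/2$. Independently, the other terms of $g^TY$ have a nonpositive sum with probability at least $1/2$. This gives $\rho/(64m)=q$.

(ii) Let $\beta=\frac12\sqrt{m/t}\ge4$, so that $\rho=\beta t$. Let $g$ have entries $\pm\beta$, with independent uniform signs, on a uniform set of $t$ positions, and zeros elsewhere. Then $\|g\|=\sqrt m/2$. The $t$ largest entries of $Y$ in absolute value are either all heavy or include all heavy entries. So their absolute values sum to at least $\min\{t/\rho,1/4\}=1/\beta$. With probability at least $2^{-t}/\binom mt\ge q$, the vector $g$ sits on these positions and has signs opposite to those of $Y$.
\end{proof}

\begin{lemma}\label{lem:light}
Let $h=8\rho\sigma\zeta$, where $\sigma$ is a single uniform sign and $\zeta_1,\dots,\zeta_m$ are Bernoulli with mean $1/\rho$, all independent. If $\sum_uY_u\ge1/2$ and $\mu(Y)<1/4$, then $\Pr(h^TY\le-1)\ge1/800$.
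\end{lemma}

\begin{proof}
There are fewer than $\rho/4$ heavy entries, so with probability at least $3/4$ all of them have $\zeta_u=0$. This event is independent of $X=\rho\sum_{u\text{ light}}Y_u\zeta_u$.

We have $\E X\ge1/4$, so $s^2=\E X^2\ge1/16$. The centered summands of $X$ are independent and bounded by $1$. Hence
\[
\E(X-\E X)^4\le3(\operatorname{Var}X)^2+\operatorname{Var}X\le3s^4+s^2\le19s^4,
\]
and $\E X^4\le8(s^4+19s^4)=160s^4$. The Paley--Zygmund inequality gives
\[
\Pr(|X|\ge1/8)\ge\Pr(X^2\ge s^2/4)\ge\frac{9/16}{160}\ge\frac1{300}.
\]
When both events occur, $h^TY=8\sigma X$ is at most $-1$ for one of the two values of $\sigma$. Finally, $\frac34\cdot\frac1{300}\cdot\frac12=\frac1{800}$.
\end{proof}

\begin{theorem}\label{thm:lower}
All the lower bounds of Theorem~\ref{thm:main} hold.
\end{theorem}

\begin{proof}
Put $\theta=12800\,\epsilon$. Choose $\epsilon_0$ so that $\theta\le\min\{2^{-12},\epsilon^{1/8}\}$. Choose $C_0$ so that $\sqrt k\,N^{-1/4}\le1/6400$ and $N\ge\sqrt d$.

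Suppose that every classifier the learner may output has error at least $\theta/3200$ on $Q$. With the sample size of Lemma~\ref{lem:hide}, its expected error on some $P_S$ is then at least $\theta/6400=2\epsilon$. So a successful learner needs
\begin{equation}\label{eq:lower}
n>\frac{J\rho\ln N}{2\theta}=\Omega\Big(\frac{J\rho\log d}\epsilon\Big).
\end{equation}

\emph{Unrestricted learners.} Take $m=\rho=1$, $g=0$, $h=-2$ and $J=\lfloor\min\{k,K\}\rfloor$. All features lie in $\{0,\pm1\}$. Under $P_S$, exactly one feature of $S$ is nonzero, and it equals $y$. So $P_S\in\cP_0$, with $w$ the indicator vector of $S$. In a rare example from $Q$, the point $x$ is independent of $y$. Thus every classifier has error at least $\theta/2$ on $Q$, and \eqref{eq:lower} gives the bounds for $\nany$.

Let $\kappa=k/K$. If $\kappa<64$, then $r_0\le r_1\le64\min\{k,K\}$, and the bounds for $\nlin$ follow as well. Assume from now on that $\kappa\ge64$. Take $J=\lfloor K/9\rfloor\ge K/18$. Take $m\le\kappa$, $\rho$ and $g$ as in either case of Lemma~\ref{lem:heavy}, subject to $q\ge\theta$, and take $h$ from Lemma~\ref{lem:light}. We fix the values of the parameters at the end.

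\emph{The planted features have ratio at most $K$.} Under $P_S$, the $m$ entries of $z$ that belong to $S$ and to the chosen block form a vector within distance $\sqrt m/2$ of the all-ones vector. Its norm is at most $3\sqrt m/2$ and its sum is at least $m/2$. Divide all features by $3\sqrt m/2$, which does not affect the learning problem. Then \eqref{eq:model} holds with $D$ the projection on $S$ and $w_j=3/\sqrt m$ on $S$, since $\|w\|^2=9J\le K$. So $P_S\in\cP$. In case (i) we also have $\|z\|_\infty\le1+\sqrt m\le3\sqrt m/2$, so $P_S\in\cP_0$.

\emph{No hyperplane is accurate on $Q$.} If $\operatorname{sign}(v^Tx+v_0)$ is correct on both $(z,+1)$ and $(-z,-1)$, then $v^Tz>0$. Since $y$ is uniform and independent of $z$,
\begin{equation}\label{eq:sym}
\err_Q\big(\operatorname{sign}(v^Tx+v_0)\big)\ge\tfrac12\Pr(v^Tz\le0).
\end{equation}
Condition on the block. Let $V$ be the sum of the entries of $v$ in it, and let $Y_u=\sum_cv_{u,c}\xi_{u,c}$. Then $v^Tz$ equals $V+g^TY$ in a common example and $V+h^TY$ in a rare one.

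If $V\le0$, the symmetry of $g$ gives $\Pr(v^Tz\le0)\ge(1-\theta)/2\ge1/4$. Otherwise rescale $v$ so that $V=1$. Complementing all bits replaces $\sum_uY_u$ by $1-\sum_uY_u$, so $\sum_uY_u\ge1/2$ with probability at least $1/2$. Fix bits for which this holds; under $Q$ they are independent of $g$, $h$ and the type.
\begin{itemize}
\item If $\mu(Y)\ge1/4$, then Lemma~\ref{lem:heavy} gives $v^Tz\le0$ with probability at least $(1-\theta)q\ge\theta/2$.
\item If $\mu(Y)<1/4$, then Lemma~\ref{lem:light} gives $v^Tz\le0$ with probability at least $\theta/800$.
\end{itemize}
Thus $\Pr(v^Tz\le0)\ge\theta/1600$ in every block. By \eqref{eq:sym} the error on $Q$ is at least $\theta/3200$, so \eqref{eq:lower} holds for linear learners.

\emph{Parameters for $\cP_0$.} Use case (i) with $m=\lfloor\min\{\kappa,(512\theta)^{-2}\}\rfloor\ge64$. Then $q\ge\theta$, and
\[
J\rho=\Omega\big(K\min\{\sqrt\kappa,1/\epsilon\}\big)=\Omega(r_0).
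\]

\emph{Parameters for $\cP$.} If $L/\ell<64$, then $r_1\le9r_0$ and the previous choice suffices. Otherwise let $s=\min\{\kappa,L/\ell\}\ge64$, and use case (ii) with $t=\lfloor s/64\rfloor$ and $m=\lfloor\kappa\rfloor\ge64t$. We have $\kappa/s=\max\{1,\ell\kappa/L\}\le\ell e^\ell\le e^{2\ell}$. The function $t\ln(2e\kappa/t)$ is increasing for $t\le\kappa$, and $\ell\ge1$, so
\[
\ln\frac1q\le\frac s{64}\ln\frac{128e\kappa}s\le\frac{L}{64\ell}(6+2\ell)\le\frac L8.
\]
Hence $q\ge\epsilon^{1/8}\ge\theta$, and
\[
J\rho=\Omega(K\sqrt{\kappa s})=\Omega\big(\min\{k,b\sqrt{L/\ell}\}\big)=\Omega(r_1).\qedhere
\]
\end{proof}

\subsection{Accuracy is preserved by $\Theta(r_1)$ features}

The next theorem identifies $r_1$ as the number of features that a linear classifier needs, even when $P$ is known.

\begin{theorem}\label{thm:features}
Under the assumptions of Theorem~\ref{thm:main}, every $P\in\cP$ admits a linear classifier without offset that has $O(r_1)$ nonzero weights and error at most $\epsilon$. Conversely, there is $P\in\cP_0$, with ratio at most $K$ in the full feature space, for which every linear classifier of error at most $\epsilon$ has $\Omega(r_1)$ nonzero weights.
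\end{theorem}

\begin{proof}
The vector $Dw$ has at most $k$ nonzero entries and no error. Next, sum $r$ independent copies of the function $a_jx_j$ of Lemma~\ref{lem:atom}. By Chebyshev's inequality, the expected error of the sum is at most $2K/r$. So $O(K/\epsilon)$ features suffice.

For the remaining term of $r_1$, put $\alpha=4\sqrt{KL/(k\ell)}$, so that $\alpha k=4b\sqrt{L/\ell}$. If $\alpha\ge1$, use $Dw$. Otherwise keep each $j$ in the support of $D$ independently with probability
\[
p_j=\min\{1,\ \alpha(1+kw_j^2/K)\}.
\]
Set $v_j=w_jD_{jj}/p_j$ if $j$ is kept, and $v_j=0$ otherwise. Then $\E v=Dw$, and the expected number of kept features is at most $2\alpha k$. If $p_j<1$, then $w_j^2\le Kp_j/(\alpha k)$ and $p_j\ge\alpha$. Since $p\ln(e/p)$ is increasing on $(0,1]$,
\[
\frac{w_j^2}{p_j^2\ln(e/p_j)}\le\Gamma:=\frac K{k\alpha^2\ln(e/\alpha)}.
\]
Fix an example satisfying \eqref{eq:model}. The terms with $p_j=1$ are deterministic. So Lemma~\ref{lem:ks} and $\|Dx\|\le1$ give $\E e^{-\lambda yv^Tx}\le e^{-\lambda+\lambda^2\Gamma}$ for $\lambda>0$. With $\lambda=1/(2\Gamma)$,
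\[
\Pr(yv^Tx\le0)\le e^{-1/(4\Gamma)}=\exp\big(-4L\ln(e/\alpha)/\ell\big).
\]
Now $k/(KL)=16/(\alpha^2\ell)\le16/\alpha^2$, so $\ell\le\ln(19/\alpha^2)\le3\ln(e/\alpha)$. The probability above is therefore at most $\epsilon$. By Markov's inequality, some outcome has at most $6\alpha k$ nonzero entries and error at most $3\epsilon$. Replacing $\epsilon$ by $\epsilon/3$ proves the upper bound.

For the converse, suppose first that $k\ge64K$. Take $\theta,J,m,\rho$ and $g$ from the proof of Theorem~\ref{thm:lower}, with $J\rho=\Omega(r_1)$. Use only one feature per group. Let $z_u=1+g_u$ on a uniform block and $z=0$ elsewhere, and let $x=yz/(3\sqrt m/2)$ for a uniform label $y$. As before, this distribution is in $\cP_0$, and now $\|x\|\le1$.

If $v$ has at most $J\rho/4$ nonzero entries, then at least half of the blocks contain at most $\rho/2$ of them. Consider such a block. If the entries of $v$ in it have a nonpositive sum, then $v^Tz\le0$ with probability at least $1/2$. Otherwise normalize the sum to $1$. The light entries contribute at most $1/2$, so $\mu(v)\ge1/2$ on the block, and Lemma~\ref{lem:heavy} gives $v^Tz\le0$ with probability at least $\theta$. As in \eqref{eq:sym}, the error is at least $\theta/4>\epsilon$.

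If $k<64K$, let $x=ye_j$, where $j$ is uniform among $\lfloor\min\{k,K\}\rfloor=\Omega(r_1)$ features. A classifier that ignores half of them has error at least $1/4$.
\end{proof}

\subsection{Good features are found by greedy selection}

\begin{theorem}\label{thm:greedy}
Let $P\in\cP$. Algorithm 1 is deterministic, selects at most $r$ features and runs in time $O(ndr\,b(K+b))$. Its output satisfies $\E\err_P(f_r)\le2\delta_r+O(r\log(dn)/n)$, where
\[
\delta_r=\begin{cases}
8K/r&\text{for the quadratic rule,}\\[2pt]
\exp\big(-\frac r{4b}\ln(1+\frac b{2K})\big)&\text{for the exponential rule,}\\[2pt]
\exp\big(-\frac r{16K}\big)&\text{for the clipped rule.}
\end{cases}
\]
\end{theorem}

\begin{proof}
Each step takes time $O(n|\cA(\eta)|)$. By Lemma~\ref{lem:vc}, it suffices to show that $\widehat\err(f_r)\le\delta_r$ almost surely.

Draw $j$ as in Lemma~\ref{lem:atom} and write $Z_i=y_ia_jx_{ij}$. For $0<\lambda\le1$ we have $|\lambda a_j|M_j\le b$. So \eqref{eq:round} gives a random element $(j,\hat a)$ of the dictionary with $y_i\hat ax_{ij}\ge\lambda Z_i-\eta$ for all $i$. The greedy choice makes $\Phi_\tau$ at most its expectation under this random choice.

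For the quadratic rule take $\lambda=1$, and let $s_i=(\tau-1)/2-y_if_{\tau-1}(x_i)$. After the random step, the new residual is at most
\[
s_i+\tfrac12+\eta-Z_i\le(s_i)_++\E_jZ_i-Z_i.
\]
The right side has mean square at most $(s_i)_+^2+2K$. So $\Phi_\tau\le\Phi_{\tau-1}+2K$ and $\Phi_r\le2Kr$. Each training error contributes at least $r^2/4$ to $n\Phi_r$, which gives the claim.

For the exponential rule put $\omega=b/(2K)$ and $\lambda=\ln(1+\omega)/b$. Since $|Z_i|\le b$,
\[
\E_je^{-\lambda Z_i}\le1-\lambda+\frac{2K}{b^2}(e^{\lambda b}-1-\lambda b)
=1-\frac{(1+\omega)\ln(1+\omega)-\omega}{b\omega}\le1-\frac\lambda2.
\]
The last step uses $\ln(1+\omega)\ge2\omega/(2+\omega)$. Also $1\ge\lambda\ge1/(2K+b)\ge4\eta$. Hence $\Phi_\tau\le e^{\eta-\lambda/2}\Phi_{\tau-1}\le e^{-\lambda/4}\Phi_{\tau-1}$.

For the clipped rule take $\lambda=1/(4K)$. We have $e^{-\clip(s)}\le1-s+s^2$ for all real $s$. This is standard for $|s|\le1$, and the right side is at least $1$ for $s>1$ and at least $3$ for $s<-1$. Therefore
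\[
\Phi_\tau\le e^\eta(1-\lambda+2K\lambda^2)\Phi_{\tau-1}\le e^{-1/(16K)}\Phi_{\tau-1}.
\]
For the last two rules, $\Phi_0=1$ and $\widehat\err(f_r)\le\Phi_r$.
\end{proof}

For $K\le k$, the better of the first two rules thus gives a linear classifier of error $\epsilon$ with
\[
r=O\Big(\min\Big\{\frac K\epsilon,\ \frac{bL}{\ln(2k/K)}\Big\}\Big)
\]
features. In the range of Theorem~\ref{thm:main} it uses $O(r(\log d)/\epsilon)$ examples. If $L=O(\ln(2k/K))$, then $r=O(r_0)$, so both numbers are optimal on $\cP$. For smaller $\epsilon$ they are within a factor $O(L)$ of optimal. The clipped rule needs only $O(KL)$ features, whatever the value of $k$.

\subsection{The radius-margin rate is restored by clipping}

Algorithm 2 gives the two remaining upper bounds. With large coefficients the clipping is active, and the error is governed by $K$. With small coefficients the output is linear, and the error is governed by $b$.

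\begin{theorem}\label{thm:prod}
(a) Let $P\in\cP$. Build $\cA=\cA(1/n)$ from $n$ examples, and run Algorithm 2 on $n$ further examples. The expected test error is at most $8K(\ln|\cA|+3)/n$.

(b) Let $P\in\cP_0$ and $\cA=\{(j,l/n):1\le j\le d,\ l\in\mathbb Z,\ |l|\le n\}$. On $[-1,1]^d$ the output of Algorithm 2 is linear, and its expected test error is at most $4\max\{2K,b\}(\ln|\cA|+3)/n$.
\end{theorem}

\begin{proof}
Let $I$ be the set of rounds with an update. Since $f_i$ is independent of example $i$, the expected test error is at most $\E|I|/n$. An update changes the total weight by $y_if_i(x_i)/2\le0$, so no weight ever exceeds $|\cA|$. With $G(s)=\ln(1+\frac12\clip(s))$, this means that
\begin{equation}\label{eq:prod}
\sum_{i\in I}G(y_iax_{ij})\le\ln|\cA|\qquad\text{for all }(j,a)\in\cA.
\end{equation}
The function $G$ is $1$-Lipschitz, and its range has length less than $2$. Also $G(s)\ge s/2-s^2/4$ for all real $s$. This is standard for $|s|\le1$. The right side is at most $1/4<\ln(3/2)$ for $s>1$, and at most $-3/4<-\ln2$ for $s<-1$.

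Let $\lambda=1/(2K)$ in (a) and $\lambda=1/\max\{2K,b\}$ in (b). Draw $j$ as in Lemma~\ref{lem:atom}, independently of the data, and round $\lambda a_j$ towards zero to get $(j,\hat a)\in\cA$. This is possible by \eqref{eq:round} in (a), and because $|\lambda a_j|\le1$ in (b).

Rounding changes each term $G(y_i\lambda a_jx_{ij})$ by at most $1/n$, except in (a) when $|x_{ij}|>M_j$. By exchangeability that event has probability at most $1/(n+1)$, and the change is then at most $2$. The total expected change over all $n$ rounds is thus at most $3$. Taking expectations in \eqref{eq:prod},
\[
\ln|\cA|+3\ \ge\ \E\sum_{i\in I}\E_j\Big(\frac{\lambda Z_i}2-\frac{\lambda^2Z_i^2}4\Big)
\ \ge\ \Big(\frac\lambda2-\frac{K\lambda^2}2\Big)\E|I|\ \ge\ \frac\lambda4\,\E|I|,
\]
where $Z_i=y_ia_jx_{ij}$. This gives both error bounds. In (b) we have $|ax_j|\le1$ throughout, so each $f_i$ is linear.
\end{proof}

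The proof also gives a soft-margin guarantee. If the condition $y\,w^TDx\ge1$ is dropped, then $\E_jZ_i\ge1-(1-y_iw^TDx_i)_+$ still holds. Both bounds then increase by twice the hinge risk $\E(1-y\,w^TDx)_+$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:combine}

The lower bounds are Theorem~\ref{thm:lower}. Since $k\le d$ and $1/\epsilon\le d$, all the claimed sample sizes are polynomial in $d$, so $\log(dn)=O(\log d)$.

For $\nlin(\cP)$, minimize the training error over vectors with $O(r_1)$ nonzero entries. By Theorem~\ref{thm:features}, the minimum has expectation at most $\epsilon$. By Lemma~\ref{lem:vc}, $O(r_1(\log d)/\epsilon)$ examples give expected test error $O(\epsilon)$.

If $K>k$, then $r_0=r_1=\min\{k,K\}=k$, so this proves all the upper bounds. Suppose that $K\le k$. Then $K\le b\le k$ and $r_0=\min\{b,K/\epsilon\}$, and all dictionaries have size polynomial in $d$. Theorem~\ref{thm:prod}(b) gives $\nlin(\cP_0)=O(b(\log d)/\epsilon)$. The quadratic rule with $r=\lceil K/\epsilon\rceil$ gives $\nlin(\cP_0)=O(K(\log d)/\epsilon^2)$. Theorem~\ref{thm:prod}(a) gives $\nany(\cP_0)\le\nany(\cP)=O(K(\log d)/\epsilon)$. These three learners run in polynomial time. \qed

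\section{Conclusions}

Once features are chosen from the data, the ratio $B^2/\gamma^2$ alone no longer gives the fast rate for a linear classifier. For bounded features, small $\epsilon$ and $B^2/\gamma^2\le k$, its place is taken by its geometric mean with $k$. Clipping the features removes this loss, and for large $k$ it reduces the dependence of the number of features on the error from $1/\epsilon$ to $\log(1/\epsilon)$.

Our bounds are worst-case, and we have not optimized the constants or run experiments. The optimal learners given here use exhaustive search when $K>k$, and also for linear classifiers on $\cP$ when $\epsilon$ is very small. It would be interesting to know whether the latter case has an optimal polynomial-time learner. The minimax rates for $d$ close to $k$, and for non-separable data, also remain to be found.

\end{document}
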